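\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{takeaway}{Takeaway}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\hat{A}}
\newcommand{\Tan}{\textsf{TANGENT}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{Near-Minimax Edge Privacy for Wide Nonexpansive GNNs through Tangent Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Contractive message passing gives graph neural networks (GNNs) a privacy budget that converges with depth. It does not tell us how accurate a deep private GNN can be, and the noise it adds to an embedding grows with the width.

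We determine the optimal worst-case accuracy of edge-private inference at unrestricted width. We consider fixed public networks with normalized aggregation, embeddings in the unit ball, nonexpansive updates that may read a node's log-degree, and scalar $1$-Lipschitz heads. Let $T$ be the effective depth and $D$ a lower bound on the degrees. For $D^{-1/4}\le\epsilon\le1$ and $0<\delta\le\epsilon/100$, the minimax per-node error of releasing all scores under $(\epsilon,\delta)$ edge-level differential privacy is
\[
\min\Big\{1,\ \frac1\epsilon\Big(\frac1D+\frac{T}{D^{7/4}}\Big)\Big\},
\]
up to a factor $O(\log^{3/2}(1/\delta))$. Neither the width nor the number of nodes enters the upper bound. For $D^{3/4}\lesssim T\le\epsilon D^{3/2}$, the lower bound already holds for plain residual graph convolution. Our mechanism runs the network without noise and sends Gaussian noise through the derivative of a smoothed head. It is not known to be efficient for general heads. We also show that any method that privatizes the graph without knowing the head has error $\Omega(\min\{1,T/D\})$ on some network, once $T\ge4$ and $D$ is large. At fixed privacy parameters, such methods fail at depth of order $D$, whereas the limit for this class is of order $D^{7/4}$.
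\end{abstract}

\section{Introduction}

A graph neural network (GNN) computes a score for each node by repeatedly mixing the node's embedding with those of its neighbors~\cite{kipf}. The scores therefore carry information about the edges, and attacks can recover edges from them~\cite{linkteller}. Edge-level differential privacy (EDP) limits what any such attack can learn.

The standard route to EDP adds Gaussian noise to each aggregation~\cite{gap}. Under composition, its cost grows linearly with the number $K$ of layers. Zheng, Li, Li and Wang~\cite{caribou} showed with their framework \textsf{CARIBOU} that the cost converges if intermediate embeddings stay hidden and each layer has Lipschitz constant $\gamma<1$. Up to constants, $K$ is replaced by the \emph{effective depth}
\[
T=1+\gamma+\dots+\gamma^{K-1}.
\]
On graphs of minimum degree $D$, their noise has scale about $\sqrt T/(\epsilon D)$ in each of the $p$ coordinates of an embedding.

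This settles the budget of one mechanism, but not its accuracy. The noise has norm about $\sqrt{pT}/(\epsilon D)$, while the embedding has norm at most one. A wide network can thus lose its signal even at small depth. Zheng et al.\ observe a trade-off between privacy, utility and depth in their experiments, and it is not clear how much of it is unavoidable. This leads to the question studied here:

\smallskip
\emph{Over all edge-private mechanisms, how accurately can the scores of a deep GNN be released when its width is unrestricted?}
\smallskip

We answer it for the nonexpansive networks of Definition~\ref{def:net}, in the worst case over networks and over graphs with degrees at least $D$. For $D^{-1/4}\le\epsilon\le1$ and $0<\delta\le\epsilon/100$, the optimal error is $\min\{1,(D^{-1}+TD^{-7/4})/\epsilon\}$, up to a factor $O(\log^{3/2}(1/\delta))$.

\subsection{Overview of the Fourth-Root Analysis}

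The exponent $7/4$ comes from a general fact about nonlinear queries. Let $S\in\R^p$ be a statistic of $\ell_2$-sensitivity one, and suppose we want $Q$ given $1$-Lipschitz functions of $S$. At fixed privacy parameters, perturbing $S$ gives error $\sqrt p$, and perturbing the answers gives error $\sqrt Q$. We prove that, when $p$ is unrestricted, the optimal error is $Q^{1/4}$ (Corollary~\ref{cor:fourth}).

In a GNN, one edge can move about $D$ embeddings together, each by about $T/D^2$. The fourth-root law suggests the error $D^{1/4}\cdot T/D^2$. We attain this on all graphs with degrees at least $D$, without identifying which embeddings move together.

\subsection{\Tan: Mechanism and Optimality}

Our mechanism, \Tan, propagates the embeddings exactly. It smooths the last update and the head, and applies the \emph{derivative} of the smoothed map to aggregated Gaussian noise. The noise never passes through a nonlinearity, so its large norm creates no bias. A small amount of independent noise covers the linearization error.

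\smallskip
\noindent\textit{\textbf{Contribution.}} For the networks and parameter range above, we prove:
\begin{enumerate}
\item An upper bound that is independent of the width and of the graph size. Privacy holds on all graphs, and $\gamma=1$ is allowed. (Section~\ref{sec:analysis})
\item A matching lower bound for all EDP mechanisms. In general it uses updates that read the log-degree. For $D^{3/4}\lesssim T\le\epsilon D^{3/2}$, it needs only the layer of~\cite{caribou} without its global mean term. (Section~\ref{sec:lower})
\item A stronger lower bound for mechanisms that privatize the graph first and see the head afterwards, regardless of their noise, accounting or post-processing. (Section~\ref{sec:oblivious})
\end{enumerate}
Table~\ref{tab:compare} summarizes these results. The paper is theoretical and reports no experiments.

\begin{table}[h]
\centering
\caption{Worst-case error at unrestricted width, for fixed $\epsilon$ and $\delta$. Errors are capped at a constant.}
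\label{tab:compare}
\begin{tabular}{lll}
\toprule
Approach & Error & Bound becomes constant at\\
\midrule
Any head-oblivious release, as in \cite{linkteller,gap,caribou} & $\Omega(T/D)$ (Theorem~\ref{thm:oblivious}) & $T\asymp D$\\
Independent noise on the scores & $O(1/D+T/D^{3/2})$ (Proposition~\ref{prop:sens}) & $T\asymp D^{3/2}$\\
\Tan & $O(1/D+T/D^{7/4})$ (Theorem~\ref{thm:upper}) & $T\asymp D^{7/4}$\\
Any EDP mechanism & $\Omega(1/D+T/D^{7/4})$ (Theorem~\ref{thm:lower}) & $T\asymp D^{7/4}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminary}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, and $e_i$ for standard basis vectors. The unit ball of $\R^p$ is $\mathcal K$, and $\Pi$ is the projection onto it, applied to matrices row by row. The constants $c,C$, and those in $O,\Omega,\Theta$, are absolute and positive. Logarithms are natural.

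\subsection{Message Passing Graph Neural Networks}

Graphs are simple and undirected, on a public set $V$ of $n$ nodes. Fix a public integer $D\ge1$ and put $d_v=\max\{D,\,1+\deg v\}$. Let $\A_{vw}=1/\sqrt{d_vd_w}$ if $v=w$ or $vw$ is an edge, and let $\A_{vw}=0$ otherwise. Let $\mathcal G_D$ be the set of graphs with $1+\deg v\ge D$ for every $v$. On $\mathcal G_D$, the matrix $\A$ is the usual normalized adjacency matrix with self-loops. The maximum in $d_v$ serves only to make privacy hold outside $\mathcal G_D$ too.

\begin{definition}[Network]\label{def:net}
A network of depth $K$, width $p$ and gain $\gamma\in(0,1]$ consists of initial embeddings $X^{(0)}_v\in\mathcal K$, $1$-Lipschitz heads $f_v:\R^p\to[-1,1]$, and updates $\phi_{k,v}:\R^p\times\R\to\mathcal K$ with
\[
|\phi_{k,v}(m,t)-\phi_{k,v}(m',t')|\le\gamma|m-m'|+|t-t'|.
\]
All of these are public. The embeddings and scores on a graph $G$ are
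\[
X^{(k)}_v=\phi_{k,v}\big((\A X^{(k-1)})_v,\ \log d_v\big)\quad(1\le k\le K),\qquad y_v(G)=f_v(X^{(K)}_v).
\]
The network is \emph{degree-blind} if its updates ignore their second argument.
\end{definition}

The dependence on $v$ allows public node features. Log-degree inputs are used, for example, in~\cite{pna}. Degree-blind examples include graph convolutions with weights of operator norm at most $\gamma$, ReLU activations and projection. Another example is
\begin{equation}\label{eq:cgl}
X^{(k)}=\Pi\big(\gamma\A X^{(k-1)}+X^{(0)}\big).
\end{equation}
This is the noiseless Contractive Graph Layer of~\cite{caribou}, with $C_{\mathsf L}=\gamma$, $\alpha_1=\beta=1$ and $\alpha_2=0$ in their notation.

\subsection{Differential Privacy for GNNs}

Write $U\approx_{\epsilon,\delta}U'$ if $\Pr[U\in\mathcal S]\le e^\epsilon\Pr[U'\in\mathcal S]+\delta$ for every event $\mathcal S$, and likewise with $U,U'$ exchanged.

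\begin{definition}[Privacy and error]
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathcal M(G)\approx_{\epsilon,\delta}\mathcal M(G')$ for all adjacent datasets $G,G'$. It is $(\epsilon,\delta)$-EDP if the datasets are graphs and adjacency means differing in one edge. Its error on a network is
\[
\err(\mathcal M)=\max_{G\in\mathcal G_D}\ \max_{v\in V}\ \E\,|\mathcal M(G)_v-y_v(G)|.
\]
\end{definition}

Throughout, $0<\epsilon\le1$, $0<\delta<1$, and
\[
L=\log(8/\delta),\qquad s=3\sqrt L/\epsilon .
\]
We use post-processing and two further standard facts~\cite{dworkroth}.
\begin{itemize}
\item \emph{Gaussian mechanism.} If $\xi$ is a standard Gaussian vector and $|h|\le W$, then $h+sW\xi\approx_{\epsilon/2,\,\delta/4}sW\xi$. This is \cite[Theorem~A.1]{dworkroth}, since $s>(2/\epsilon)\sqrt{2\log(5/\delta)}$.
\item \emph{Group privacy.} If $\mathcal M$ is $(\epsilon,\delta)$-DP and $G,G'$ are $k$ adjacency steps apart, then $\mathcal M(G)\approx_{k\epsilon,\,\delta_k}\mathcal M(G')$ with $\delta_k=\delta\sum_{i=0}^{k-1}e^{i\epsilon}$.
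\end{itemize}

\section{Toward Private Wide GNNs}

This section is informal and is not used in the proofs.

\subsection{Observations on a Dense Cluster}

Consider a near-clique on about $D$ nodes. Aggregation makes their messages almost equal to one vector $S\in\R^p$. In each layer, an edge changes two embeddings by about $1/D$, and hence changes $S$ by about $1/D^2$. Over all layers it can move $S$ by $\rho=T/D^2$. The outputs are $D$ Lipschitz functions of $S$.

Independent noise on these outputs must have scale $\rho\sqrt D$. It ignores the fact that all outputs depend on the same vector. We could instead add noise $Z$ of scale $\rho$ to each coordinate of $S$. For linear heads this gives error $\rho$ at any width. For the head $z\mapsto|z-z_0|$ with $z_0$ near $S$, it gives a bias of $\rho\sqrt p$. The width thus enters only through the nonlinearity.

\subsection{Core Idea for Width-Free Privacy}

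Replace each head by a function $g_v$ that is within $\lambda$ of it and has a $1/\lambda$-Lipschitz gradient. This is possible in every dimension. Then release
\[
g_v(S)+\langle\nabla g_v(S),Z\rangle+\text{independent noise}.
\]
If $S$ moves by $h$, shifting $Z$ by $-h$ cancels the first-order change in all outputs at once. A change of order $\rho^2/\lambda$ per output remains, and independent noise of scale $\sqrt D\rho^2/\lambda$ hides it. Balancing this against the bias $\lambda$ gives the error $\rho D^{1/4}$.

\section{Private GNNs with Tangent Perturbation}

\Tan{} has a propagation module, a smoothing module and a perturbation module.

\smallskip
\noindent\textbf{Security Model.} A trusted curator holds the edges and publishes one score per node. As in~\cite{caribou}, intermediate embeddings are hidden. Here the final embeddings are hidden as well.

\subsection{Propagation Module}\label{sec:prop}

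This module computes $X^{(K-1)}$ without noise and forms three matrices. Let $X$ be $X^{(K-1)}$ with a zero column appended, let $B=\A$, and let $O$ have rows $O_v=(0,\dots,0,\log d_v)$. Define
\[
F_v(m,t)=f_v(\phi_{K,v}(m,t))/\sqrt2 .
\]
Each $F_v$ is a public $1$-Lipschitz function on $\R^{p+1}$, and $y_v(G)=\sqrt2\,F_v((BX+O)_v)$.

\subsection{Smoothing Module}

This module applies the regularization of Lasry and Lions to each $F_v$.

\begin{lemma}[Lasry--Lions~\cite{lasrylions}]\label{lem:smooth}
Let $F$ be a $1$-Lipschitz function on a Euclidean space, let $\lambda>0$, and put
\[
g(x)=\sup_z\ \inf_u\ \Big[F(u)+\frac{|z-u|^2}{4\lambda}-\frac{|z-x|^2}{2\lambda}\Big].
\]
Then $g$ is $1$-Lipschitz, $|g-F|\le\lambda$, and $g$ has a $1/\lambda$-Lipschitz gradient.
\end{lemma}

\subsection{Perturbation Module}

Algorithm~\ref{alg} takes three public parameters $r,\Delta,\kappa$, whose meaning is given in Theorem~\ref{thm:tangent}.

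\begin{algorithm}[h]
\caption{Tangent perturbation}\label{alg}
\begin{algorithmic}[1]
\Require Private matrices $X,B,O$; public $1$-Lipschitz functions $F_v$; parameters $r,\Delta,\kappa,\epsilon,\delta$.
\State $\sigma\gets s\Delta$,\quad $\lambda\gets L^{1/4}\sigma\sqrt r$,\quad $\tau\gets7\lambda+s\kappa(1+3\sqrt L\,\sigma)$.
\State Let $g_v$ be the smoothing of $F_v$ from Lemma~\ref{lem:smooth}, and let $M\gets BX+O$.
\State Draw $Z$, of the same shape as $X$, with i.i.d.\ $\mathcal N(0,\sigma^2)$ entries. Independently draw i.i.d.\ $\xi_v\sim\mathcal N(0,1)$.
\State \Return $\hat y_v=g_v(M_v)+\langle\nabla g_v(M_v),(BZ)_v\rangle+\tau\xi_v$ for every $v$.
\end{algorithmic}
\end{algorithm}

\subsection{Assembling the Mechanism}

\Tan{} runs Algorithm~\ref{alg} on the objects of Section~\ref{sec:prop}, with
\begin{equation}\label{eq:params}
r=\frac1{\sqrt D},\qquad \kappa=\frac5D,\qquad \Delta=\frac5D+\frac{6T}{D^{3/2}}.
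\end{equation}
It publishes $\sqrt2\,\hat y_v$, clipped to $[-1,1]$.

\section{Privacy and Accuracy Analysis}\label{sec:analysis}

We first analyze Algorithm~\ref{alg} for arbitrary datasets and then specialize to GNNs. The proofs are in the appendices.

\subsection{Tangent Perturbation and the Fourth-Root Law}

\begin{theorem}[Tangent perturbation]\label{thm:tangent}
Let $0<r\le1$, $\Delta>0$ and $0\le\kappa\le\Delta$. Suppose each dataset determines matrices $X,B,O$ of fixed shapes, where $\|B\|_{\rm op}\le1$ and every row of $B$ has norm at most $r$. Suppose every ordered pair of adjacent datasets satisfies
\[
\|X'-X\|_F\le\Delta,\qquad\|B'-B\|_F\le\kappa,\qquad\|(B'-B)X+O'-O\|_F\le\kappa .
\]
Then Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP, and for every dataset and every $v$,
\[
\E\,\big|\hat y_v-F_v((BX+O)_v)\big|\le\frac{27L^{3/4}\Delta\sqrt r}{\epsilon}+\frac{3\sqrt L\,\kappa}{\epsilon}+\frac{27L^{3/2}\kappa\Delta}{\epsilon^2}.
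\]
\end{theorem}

\begin{corollary}[Fourth-root law]\label{cor:fourth}
Let $S$ be a statistic of $\ell_2$-sensitivity at most one, with values in a Euclidean space of any dimension. Any $Q$ fixed $1$-Lipschitz functions of $S$ can be released with $(\epsilon,\delta)$-DP and expected error at most $27L^{3/4}Q^{1/4}/\epsilon$ each.

Conversely, if $\delta\le\epsilon/100$, there are such a statistic, of dimension at most $Q$, and $Q$ such functions, for which every $(\epsilon,\delta)$-DP mechanism has expected error $\Omega(Q^{1/4}/\epsilon)$ on some function and dataset.
\end{corollary}

\subsection{Edge-Level Privacy and Accuracy of \Tan}

Adding an edge changes the rows of $\A$ at its endpoints. Through the normalization, it also changes the rows at all their neighbors. The next bound accounts for both effects.

\begin{proposition}[Edge-level sensitivity]\label{prop:sens}
Take $r,\kappa,\Delta$ from \eqref{eq:params}. For every network, all adjacent graphs and all $k\le K$, we have $\|X'^{(k)}-X^{(k)}\|_F\le\Delta$. The matrices of Section~\ref{sec:prop} satisfy the hypotheses of Theorem~\ref{thm:tangent}.
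\end{proposition}

In particular, the score vector has $\ell_2$-sensitivity at most $\Delta$, which gives the second row of Table~\ref{tab:compare}. Tangent perturbation improves its depth term by the factor $\sqrt r=D^{-1/4}$.

\begin{theorem}[Guarantee of \Tan]\label{thm:upper}
For every network, \Tan{} is $(\epsilon,\delta)$-EDP on all graphs. If $\epsilon\ge D^{-3/4}$, then
\[
\err(\Tan)\le C\min\Big\{1,\ \frac{L^{3/2}}{\epsilon}\Big(\frac1D+\frac{T}{D^{7/4}}\Big)\Big\}.
\]
\end{theorem}

For $\gamma<1$ we have $T\le1/(1-\gamma)$, so the error is bounded uniformly in $K$. If $1-\gamma\ge D^{-3/4}$, the bound for any number of layers has the same order as the bound for one layer.

\section{Limits on Privacy and Accuracy}

\subsection{A Matching Lower Bound}\label{sec:lower}

\begin{theorem}[Optimality]\label{thm:lower}
Let $D^{-1/4}\le\epsilon\le1$, $\delta\le\epsilon/100$, $K\ge1$ and $\gamma\in(0,1]$.
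\begin{enumerate}
\item[(a)] There is a network of depth $K$, gain $\gamma$ and width $O(D^5)$, on $O(D)$ nodes, on which every $(\epsilon,\delta)$-EDP mechanism satisfies
\[
\err(\mathcal M)\ge c\min\Big\{1,\ \frac1\epsilon\Big(\frac1D+\frac{T}{D^{7/4}}\Big)\Big\}.
\]
\item[(b)] If $CD^{3/4}\le T\le\epsilon D^{3/2}$, the network can be chosen to have width $O(D)$ and the degree-blind layers \eqref{eq:cgl}.
\end{enumerate}
\end{theorem}

The proof encodes $N\approx D$ secret bits in a near-clique. The network writes them into an embedding shared by $N$ nodes. Euclidean distance on a hypercube is proportional to the \emph{square root} of Hamming distance. Lipschitz heads can therefore vary $N^{1/4}$ times more than linear heads do on typical inputs, and a reconstruction attack turns this variation into error.

\begin{takeaway}
For the networks of Definition~\ref{def:net} and fixed privacy parameters, effective depth up to $D^{3/4}$ does not change the order of the minimax error. That error tends to zero exactly when $T=o(D^{7/4})$.
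\end{takeaway}

\subsection{A Barrier for Privatizing the Graph First}\label{sec:oblivious}

Call a method \emph{head-oblivious} if it first computes an EDP release $\mathcal M(G)$ that does not depend on the head. The release may depend on the layers in any way. Given a head $f$, the method estimates the score by an arbitrary function $\mathrm{Dec}(\mathcal M(G),f)$. A perturbed graph~\cite{linkteller} and the noisy embeddings of~\cite{gap,caribou} are releases of this kind.

\begin{theorem}[Head-oblivious methods]\label{thm:oblivious}
Let $\epsilon\le1$, $\delta\le1/100$ and $D\ge C$, and let $K,\gamma$ satisfy $T\ge4$. There are initial embeddings and $K$ degree-blind layers of gain $\gamma$ and width $O(D^2)$, and a node $v$, with the following property. For every $(\epsilon,\delta)$-EDP release $\mathcal M$ and every decoder, some head $f$ and some $G\in\mathcal G_D$ satisfy
\[
\E\,\big|\mathrm{Dec}(\mathcal M(G),f)-f(X^{(K)}_v)\big|\ge c\min\{1,\ T/D\}.
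\]
\end{theorem}

The head here is fixed in advance and does not depend on the realized noise.

\begin{takeaway}
At unrestricted width, no improvement in the privacy accounting of a head-oblivious release can achieve the optimal depth dependence. The mechanism must use the head when it accesses the graph.
\end{takeaway}

\section{Future Works and Discussions}

\textit{Computation.} Apart from one forward pass and one aggregation of noise, \Tan{} needs the value and gradient of each $g_v$ at one point. The proofs use only the three properties in Lemma~\ref{lem:smooth}. If $F_v$ is convex, its Moreau envelope has these properties and requires one convex minimization. We have no efficient implementation for general $F_v$.

\textit{Smaller classes of networks.} Theorem~\ref{thm:upper} covers degree-blind networks at every depth, but we prove it tight for them only in the range of Theorem~\ref{thm:lower}(b). Their rate for $T>\epsilon D^{3/2}$ remains open. Narrow networks, restricted heads and particular graphs may allow smaller error.

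\textit{Training and node privacy.} Our benchmark is the output of a fixed public network. The systems in~\cite{gap,caribou} train a classifier on noisy embeddings, and our lower bounds do not limit its accuracy on a given dataset. We do not treat private training, node-level privacy, attention, or the global mean term of~\cite{caribou}.

\section{Related Works}

\noindent\textbf{Differentially private GNNs.} Earlier methods perturb the graph~\cite{linkteller}, the aggregations~\cite{gap}, or a decoupled convolution~\cite{dpdgc}. The closest work is \textsf{CARIBOU}~\cite{caribou}, from which we take the setting and the parameters $K$, $\gamma$ and $D$. It builds on privacy amplification by iteration~\cite{fmtt,at,bok}, which Wei, Chien and Li~\cite{wei} had applied to graph diffusion. Epasto et al.~\cite{epasto} bound the sensitivity of personalized PageRank in terms of the minimum degree. Recent work studies graph convolutions through subsampling stability~\cite{zhang} and node privacy through stable projections~\cite{adenali}. We know of no earlier matching bounds on the depth dependence of the error at unrestricted width.

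\smallskip
\noindent\textbf{Correlated noise.} For linear queries, adding noise to an intermediate statistic is the matrix or factorization mechanism~\cite{matrix,ntz}. Algorithm~\ref{alg} applies this idea to a data-dependent linearization. Gaussian releases with a private covariance were analyzed by Blocki et al.~\cite{blocki}. The dimension-free smoothing is due to Lasry and Lions~\cite{lasrylions}.

\smallskip
\noindent\textbf{Lower-bound techniques.} We use the reconstruction method of Dinur and Nissim~\cite{dn}, with the Hadamard queries of Dwork and Yekhanin~\cite{dy}, and McShane's extension formula~\cite{mcshane}. The bounded embedding of the hypercube follows Schoenberg~\cite{schoenberg}, with random Fourier features~\cite{rr} to reduce the width. The proof of Theorem~\ref{thm:oblivious} is a soft-covering argument in the style of~\cite{wyner,hv}.

\section{Conclusion}

We determined the minimax error of edge-private inference for nonexpansive networks of unrestricted width that may read log-degrees. The result holds for $D^{-1/4}\le\epsilon\le1$ and $\delta\le\epsilon/100$, up to a factor $O(\log^{3/2}(1/\delta))$. Depth contributes $T/(\epsilon D^{7/4})$ to the error. Tangent perturbation attains this rate, and head-oblivious releases cannot.

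\appendices

\section{Proofs of the Upper Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
We include the classical argument. Put $h(z)=\inf_u[F(u)+|z-u|^2/(4\lambda)]$. The function $h$ is an infimum of translates of $F$ plus constants, and $g$ is a supremum of translates of $h$ plus constants. Both are therefore $1$-Lipschitz. Optimizing over the distance gives $F-\lambda\le h\le F$ and $h\le g\le h+\lambda/2$. Hence $|g-F|\le\lambda$.

The function $g(x)+|x|^2/(2\lambda)$ is a supremum of affine functions, so it is convex. Similarly, $h(z)-|z|^2/(4\lambda)$ is concave. Moreover,
\[
g(x)-\frac{|x|^2}{2\lambda}=\sup_z\Big[h(z)-\frac{|z|^2}{4\lambda}-\frac{|z-2x|^2}{4\lambda}\Big].
\]
The bracket is jointly concave in $(x,z)$, so the left side is concave. A function that is both semiconvex and semiconcave with constant $1/\lambda$ has a $1/\lambda$-Lipschitz gradient~\cite{lasrylions}.
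\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tangent}]
\emph{Accuracy.} Smoothing contributes at most $\lambda$. The tangent noise is a centered Gaussian with standard deviation $\sigma|B_v|\,|\nabla g_v(M_v)|\le\sigma r\le\lambda$. The expected error is thus at most
\[
2\lambda+\tau=9\lambda+s\kappa+3s\kappa\sqrt L\,\sigma ,
\]
which equals the stated bound.

\emph{Privacy.} Fix an ordered pair of adjacent datasets and put $H=X'-X$. Write $g(M)$ for the vector $(g_v(M_v))_v$. Let $J$ be the linear map $(JZ)_v=\langle\nabla g_v(M_v),(BZ)_v\rangle$, and define $J'$ likewise. The two outputs, and an intermediate variable between them, are
\[
\hat y=g(M)+JZ+\tau\xi,\qquad
\tilde y=g(M')+J'(Z-H)+\tau\xi,\qquad
\hat y'=g(M')+J'Z+\tau\xi .
\]
Since $\|H\|_F\le\Delta$ and $\sigma=s\Delta$, the Gaussian mechanism and post-processing give
\begin{equation}\label{eq:step1}
\tilde y\approx_{\epsilon/2,\,\delta/4}\hat y'.
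\end{equation}
Given $Z$, the variables $\hat y$ and $\tilde y$ are Gaussian with covariance $\tau^2I$, and their means differ by
\[
\mu(Z)=\big[g(M')-J'H-g(M)\big]+(J'-J)Z .
\]

To bound the bracket, put $M''=M'-B'H=B'X+O'$. By hypothesis $\|M''-M\|_F\le\kappa$, so $|g(M'')-g(M)|\le\kappa$. Taylor's inequality at $M'_v$ gives
\[
\big|g_v(M'_v)-(J'H)_v-g_v(M''_v)\big|\le\frac{|(B'H)_v|^2}{2\lambda}.
\]
Each row of $B'H$ has norm at most $r\Delta$, and $\|B'H\|_F\le\Delta$. Hence $\sum_v|(B'H)_v|^4\le r^2\Delta^4$, and the bracket has norm at most $\kappa+r\Delta^2/(2\lambda)$.

Next, row $v$ of $J'-J$ equals
\[
(B'_v-B_v)\otimes\nabla g_v(M'_v)+B_v\otimes\big(\nabla g_v(M'_v)-\nabla g_v(M_v)\big).
\]
Since $\|M'-M\|_F\le\Delta+\kappa\le2\Delta$, we obtain $\|J'-J\|_F\le\kappa+2r\Delta/\lambda$. By Gaussian concentration, outside an event of probability $e^{-L}=\delta/8$,
\[
|(J'-J)Z|\le(1+\sqrt{2L})\,\sigma\|J'-J\|_F\le3\sqrt L\,\sigma\,(\kappa+2r\Delta/\lambda).
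\]
Using $\Delta\le\sigma$ and $\lambda^2=\sqrt L\,\sigma^2r$, outside this event we have
\[
|\mu(Z)|\le\kappa(1+3\sqrt L\,\sigma)+\frac{7\sqrt L\,\sigma r\Delta}{\lambda}=\frac\tau s .
\]
Apply the Gaussian mechanism conditionally on $Z$, average over $Z$, and then use \eqref{eq:step1}. For every event $\mathcal S$,
\[
\Pr[\hat y\in\mathcal S]\le e^{\epsilon/2}\Pr[\tilde y\in\mathcal S]+\frac\delta4+\frac\delta8
\le e^\epsilon\Pr[\hat y'\in\mathcal S]+\frac{e^{1/2}\delta}4+\frac{3\delta}8 .
\]
The last two terms sum to less than $\delta$.
\end{proof}

\begin{proof}[Proof of the upper bound in Corollary~\ref{cor:fourth}]
Let $X$ be the single row $\sqrt Q\,S$, let $B$ be the column of $Q$ entries $1/\sqrt Q$, and let $O=0$. Apply Theorem~\ref{thm:tangent} with $\Delta=\sqrt Q$, $r=1/\sqrt Q$ and $\kappa=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sens}]
The matrix $\A$ is symmetric and nonnegative. It is entrywise at most the usual normalized adjacency matrix with self-loops, so $\|\A\|_{\rm op}\le1$. Row $v$ has at most $d_v$ nonzero entries, each at most $1/\sqrt{d_vD}$. Its norm is therefore at most $1/\sqrt D$.

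Let the two graphs differ in the edge $ab$. For $u\in\{a,b\}$, let $\nu_u$ be the indicator vector of the closed neighborhood of $u$, divided by $2d_u^{3/2}\sqrt D$. Here the neighborhood and $d_u$ refer to the graph without the edge. Then
\[
\|\nu_u\|_1\le\frac1{2D},\qquad|\nu_u|\le\frac1{2D^{3/2}} .
\]
Only $d_a$ and $d_b$ can change, each by at most one. Using $d^{-1/2}-(d+1)^{-1/2}\le d^{-3/2}/2$ and $d^{-1}-(d+1)^{-1}\le d^{-2}$, the entries of $\A'-\A$ are bounded in absolute value by those of
\[
E=\frac1D\big(e_ae_b^\top+e_be_a^\top\big)+\sum_{u\in\{a,b\}}\big(e_u\nu_u^\top+\nu_ue_u^\top\big).
\]
Thus $\|\A'-\A\|_F\le\sqrt2/D+2D^{-3/2}\le\kappa$.

Put $\eta=\frac5{2D}(e_a+e_b)+\nu_a+\nu_b$. The log-degrees of $a$ and $b$ change by at most $1/D$. Summing the rows of $E$ shows that every matrix $Y$ with rows in $\mathcal K$ satisfies
\begin{equation}\label{eq:force}
\big|((\A'-\A)Y)_v\big|+|\log d'_v-\log d_v|\le\eta_v\qquad\text{for all }v.
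\end{equation}
We have $|\eta|\le5/D$. So \eqref{eq:force} gives $\|(B'-B)X+O'-O\|_F\le\kappa$. The bound on the rows of $\A$ also gives $|\A\eta|\le6D^{-3/2}$.

Finally, let $z^{(k)}_v=|X'^{(k)}_v-X^{(k)}_v|$. Write $\A'Y'-\A Y=\A(Y'-Y)+(\A'-\A)Y'$ for the embeddings at layer $k-1$. Definition~\ref{def:net} and \eqref{eq:force} give $z^{(k)}\le\gamma\A z^{(k-1)}+\eta$ entrywise, with $z^{(0)}=0$. Hence
\[
|z^{(k)}|\le\sum_{t=0}^{k-1}\gamma^t|\A^t\eta|\le|\eta|+T|\A\eta|\le\Delta. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Theorem~\ref{thm:tangent} and Proposition~\ref{prop:sens}. We have $\Delta\sqrt r=5D^{-5/4}+6TD^{-7/4}$. The assumption $\epsilon\ge D^{-3/4}$ gives $\kappa/\epsilon\le5\sqrt r$, so the third error term is $O(L^{3/2}\Delta\sqrt r/\epsilon)$. Rescaling and clipping preserve privacy. Clipping does not increase the error and bounds it by $2$.
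\end{proof}

\section{Proofs of the Lower Bounds}

\subsection{Reconstruction from Lipschitz Heads}

Let $h(x,x')$ be the Hamming distance on $\{\pm1\}^N$. Call a randomized release $R(x)$ \emph{bit-hiding} if $R(x)\approx_{4,\,1/2}R(x')$ whenever $h(x,x')=1$.

\begin{lemma}\label{lem:bit}
Let $x$ be uniform and let $R$ be bit-hiding. Every guess of $x_i$ from $R(x)$ and the other bits is wrong with probability at least $1/220$.
\end{lemma}

\begin{proof}
Fix the other bits, and let $q_\pm$ be the error probabilities when $x_i=\pm1$. Then $1-q_+\le e^4q_-+1/2$. Hence $(q_++q_-)/2\ge1/(4e^4)>1/220$.
\end{proof}

\begin{lemma}[Reconstruction]\label{lem:recon}
Put $c_0=2\cdot10^{-6}$. Let $N$ be a power of two and let $\alpha>0$. Suppose $S:\{\pm1\}^N\to\R^p$ satisfies, for all $x,x'$,
\begin{equation}\label{eq:sep}
|S(x)-S(x')|\ge\alpha\min\Big\{1,\frac{\sqrt{h(x,x')}}{N^{1/4}}\Big\}-\frac{c_0\alpha}2 .
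\end{equation}
There are $1$-Lipschitz functions $f_1,\dots,f_N:\R^p\to[-\alpha/2,\alpha/2]$ such that every bit-hiding release $R(x)\in\R^N$ satisfies, for uniform $x$,
\[
\frac1N\sum_{v=1}^N\E\,|R(x)_v-f_v(S(x))|\ge\frac{c_0\alpha}2 .
\]
\end{lemma}

\begin{proof}
\emph{The heads.} Let $\ell(x)=\mathsf Hx/\sqrt N$, where $\mathsf H$ is a Hadamard matrix. Let $\bar\ell_v$ be $\ell_v$ clipped to $[-25,25]$, and put $t_v=\alpha\bar\ell_v/50$. With $h=h(x,x')$,
\[
|t_v(x)-t_v(x')|\le\alpha\min\{1,h/\sqrt N\}\le\alpha\min\{1,\sqrt h/N^{1/4}\}\le|S(x)-S(x')|+c_0\alpha/2 .
\]
Let $f_v(z)$ be $\min_x[t_v(x)+|z-S(x)|]$, clipped to $[-\alpha/2,\alpha/2]$. It is $1$-Lipschitz, and the last display gives $|f_v(S(x))-t_v(x)|\le c_0\alpha/2$. It suffices to show that $R$ has average error at least $c_0\alpha$ for the targets $t_v(x)$.

\emph{The attack.} Draw $x$ uniformly and put $R=R(x)$. Given $R$, draw $x'$ independently from the conditional law of $x$. Then $(x',R)$ has the same law as $(x,R)$. Each $x'_i$ is a guess of $x_i$ made from $R$, so Lemma~\ref{lem:bit} gives $\E\,h(x,x')\ge N/220$.

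For a random vector $U\in\R^N$, write $\|U\|_*=(\E|U|^2/N)^{1/2}$. Since $\ell$ is an isometry, $\|\ell(x)-\ell(x')\|_*\ge\sqrt{1/55}$. We have $|\ell_v-\bar\ell_v|\le\ell_v^2/100$ and $\E\,\ell_v(x)^4\le3$. Therefore
\[
\|\bar\ell(x)-\bar\ell(x')\|_*\ge\sqrt{1/55}-2\sqrt3/100\ge1/10 .
\]
Each coordinate of this difference has absolute value at most $50$, so
\[
\frac1N\sum_v\E\,|t_v(x)-t_v(x')|\ge\frac\alpha{50}\cdot\frac1{50}\cdot\frac1{100}=2c_0\alpha .
\]
By the triangle inequality through $R_v$, the left side is at most twice the average error of $R$ for the targets.
\end{proof}

From now on put $j=\lfloor1/\epsilon\rfloor$, so that $1/(2\epsilon)\le j\le1/\epsilon$. Suppose $\delta\le\epsilon/100$, and suppose flipping a bit moves the dataset by at most $2j$ adjacency steps. Then every $(\epsilon,\delta)$-DP mechanism is bit-hiding, by group privacy: $2j\epsilon\le2$ and $\delta_{2j}\le2e^2/100<1/2$.

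\begin{proof}[Proof of the lower bound in Corollary~\ref{cor:fourth}]
Let $N$ be the largest power of two not exceeding $Q$. Datasets are arrays in $\{\pm1\}^{N\times j}$, adjacent if they differ in one entry. Let $S$ be half the vector of row sums; it has sensitivity one. Encode $x$ by repeating $x_i$ along row $i$. Then $|S(x)-S(x')|=j\sqrt{h(x,x')}$. Apply Lemma~\ref{lem:recon} with $\alpha=jN^{1/4}$, and take the remaining $Q-N$ functions to be zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{The graphs.} Let $N$ be a power of two with $D\le N<2D$, and let $n=4N$. Note that $j\le N^{1/4}$. The nodes are $2N$ \emph{coding nodes} $u_i^+,u_i^-$ for $1\le i\le N$, then $N$ \emph{readers}, and $N$ further nodes, of which $j$ are \emph{anchors}. For $x\in\{\pm1\}^N$, obtain $G_x$ from the complete graph by deleting all edges between the anchors and the nodes $u_i^{x_i}$.

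Each $u_i^{x_i}$ has $d_v=n-j$, and each anchor has $d_v=3N$. All other nodes are adjacent to every node and have $d_v=n$; there are at least $n/2$ of them. Thus $G_x\in\mathcal G_D$, and $\mathrm{vol}=\sum_vd_v\in[3n^2/4,n^2]$ does not depend on $x$. Flipping a bit changes $2j$ edges, so $x\mapsto\mathcal M(G_x)$ is bit-hiding.

In Steps 2 and 3, all readers have the same initial embedding and updates. They therefore have a common final embedding, which we call $S(x)$. If $S$ satisfies \eqref{eq:sep} with $\alpha\le2$, we give the readers the heads of Lemma~\ref{lem:recon} and conclude that $\err(\mathcal M)\ge c_0\alpha/2$.

\medskip
\emph{Step 1: the term $1/(\epsilon D)$.} Take width one. Let the last update be $t-\log n$ clipped to $[-1,1]$, and let the heads clip to $[-1,1]$. The score of $u_1^+$ is $\log(1-j/n)$ if $x_1=1$, and $0$ otherwise. These values are at least $j/n$ apart. Rounding the released score to the nearer one gives a guess of $x_1$. Lemma~\ref{lem:bit} yields
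\[
\err(\mathcal M)\ge\frac{j}{440n}=\Omega\Big(\frac1{\epsilon D}\Big).
\]
For any fixed constant $C_1$, this proves (a) when $D<C_1$ or $T<C_1D^{3/4}$.

\medskip
\emph{Step 2: the rest of part (a).} Assume $D\ge C_1$ and $T\ge C_1D^{3/4}$. Put
\[
k=\big\lfloor\min\{T/4,\ N^{7/4}/j\}\big\rfloor,\qquad c_1=c_0/256 .
\]
Since $N^{7/4}/j\ge N^{3/2}$, we can choose $C_1$ so large that $22N^{3/4}/k\le c_0/16$. We have $k<K$, and $\gamma^k\ge1-k(1-\gamma)\ge3/4$ because $T(1-\gamma)\le1$.

Let $\Omega$ be a multiset of vectors in $\{\pm1\}^N$, chosen below. Embeddings lie in $\mathbb C^\Omega$, with squared norm equal to the average squared modulus of the coordinates. This is a Euclidean space of dimension $2|\Omega|$. For $\omega\in\Omega$, set $\omega(u_i^\pm)=\pm\omega_i$, and set $\omega(v)=0$ at all other nodes.

Layer $K-k$ ignores its message and outputs the all-ones vector times $\min\{1,e^{t/2}/\sqrt n\}$. Earlier layers are irrelevant. Each of the last $k$ layers uses
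\[
\phi_v(m,t)_\omega=\gamma\,\exp\!\big(\mathrm i\,c_1\,\omega(v)(\log n-t)\big)\,\Pi(m)_\omega .
\]
These updates satisfy Definition~\ref{def:net}.

On $G_x$, the phase applied at $v$ is $\theta\chi_\omega(v)$, where
\[
\theta=c_1\log\frac n{n-j}\in\Big[\frac{c_1j}n,\frac{2c_1j}n\Big],
\]
$\chi_\omega(u_i^{x_i})=\omega_ix_i$, and $\chi_\omega=0$ elsewhere. Let $P$ be the random walk on $G_x$ with self-loops. If $X_v=\sqrt{d_v/n}\,Y_v$ for all $v$, then $(\A X)_v=\sqrt{d_v/n}\,(PY)_v$. At layer $K-k$, every $Y_v$ is the all-ones vector. By induction the projection never acts, and
\[
S(x)_\omega=\gamma^k\,\E\exp\Big(\mathrm i\theta\sum_{l=0}^{k-1}\chi_\omega(W_l)\Big),
\]
where $(W_l)$ is the walk started at a reader.

The stationary law $\pi$ gives each $u_i^{x_i}$ the mass $\pi_0=(n-j)/\mathrm{vol}\in[\frac3{4n},\frac4{3n}]$. Hence $\pi(\chi_\omega)=\pi_0\langle\omega,x\rangle$. Define
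\[
\rho=k\theta\pi_0,\qquad\alpha_0=\rho N^{1/4},\qquad\Phi(x)_\omega=e^{\mathrm i\rho\langle\omega,x\rangle}.
\]
The bounds on $\theta$ and $\pi_0$ give
\begin{equation}\label{eq:alpha}
\frac{3c_1}{64}\cdot\frac{kj}{N^{7/4}}\le\alpha_0\le\frac{c_1}6 .
\end{equation}

We first show that $\gamma^{-k}S(x)$ is close to $\Phi(x)$. From any node, the walk moves to each node with $d_v=n$ with probability at least $1/n$. Two copies of the walk can thus be coupled to meet with probability at least $1/2$ at each step. So the centered function $\bar\chi=\chi_\omega-\pi(\chi_\omega)$ satisfies $\|P^l\bar\chi\|_\infty\le2\cdot2^{-l}$. For $\Sigma=\sum_{l<k}\bar\chi(W_l)$ this gives
\[
|\E\Sigma|\le4,\qquad\E\Sigma^2\le\sum_{l,l'<k}4\cdot2^{-|l-l'|}\le12k .
\]
Since $|e^{\mathrm iu}-1-\mathrm iu|\le u^2/2$, every coordinate satisfies
\begin{equation}\label{eq:close}
\big|\gamma^{-k}S(x)_\omega-\Phi(x)_\omega\big|\le4\theta+6k\theta^2
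\le\alpha_0\Big(\frac{22N^{3/4}}k+\frac{16c_1j}{N^{1/4}}\Big)\le\frac{c_0\alpha_0}8 .
\end{equation}

Next we choose $\Omega$. For uniform $\omega$ and $h=h(x,x')$,
\[
\E_\omega|\Phi(x)_\omega-\Phi(x')_\omega|^2=2\big(1-\cos^h(2\rho)\big)\ge2\big(1-e^{-2\rho^2h}\big)\ge\min\{1,\rho^2h\},
\]
where we used $\rho\le1/2$. The quantity being averaged lies in $[0,4]$. By Hoeffding's inequality and a union bound over the $4^N$ pairs, some multiset $\Omega$ of size $O(N/\alpha_0^4)$ preserves all these averages to within $(c_0\alpha_0/4)^2$. Since $k\ge N^{3/4}$, \eqref{eq:alpha} gives $\alpha_0\ge c/N$, so the width is $O(D^5)$. As $\alpha_0\le1$, this choice gives
\[
|\Phi(x)-\Phi(x')|\ge\alpha_0\min\{1,\sqrt h/N^{1/4}\}-c_0\alpha_0/4 .
\]
Together with \eqref{eq:close}, this is \eqref{eq:sep} with $\alpha=\gamma^k\alpha_0\le1$. By \eqref{eq:alpha} and the choice of $k$, we have $\alpha\ge c\min\{1,T/(\epsilon D^{7/4})\}$. Since $T\ge D^{3/4}$, part (a) follows.

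\medskip
\emph{Step 3: part (b).} Use the layers \eqref{eq:cgl} with width $N$. Give $u_i^\pm$ the initial embedding $\pm c_2e_i$, where $c_2$ is a small constant, and give all other nodes the embedding $0$. Column $i$ of $X^{(0)}$ is then $-c_2x_ib_i$, where $b_i\in\R^V$ is $1$ at $u_i^{-x_i}$, is $-1$ at $u_i^{x_i}$, and is $0$ elsewhere. As long as the projection does not act,
\[
X^{(k)}=\sum_{t=0}^k\gamma^t\A^tX^{(0)} .
\]

The entries of $\A b_i$ are $O(1/n)$ at the $j$ anchors and $O(j/n^2)$ elsewhere. Hence $|\A b_i|=O(j/n)$. The matrix $\A$ has eigenvalue $1$ with unit eigenvector $\psi_w=\sqrt{d_w/\mathrm{vol}}$. Its rows have squared norm at most $1/(3N)$, so $\|\A\|_F^2\le4/3$. All its other eigenvalues therefore have modulus at most $3^{-1/2}$. For $t\ge2$ and every node $w$,
\[
(\A^tb_i)_w=\langle\A e_w,\A^{t-2}\A b_i\rangle=\psi_w\langle\psi,b_i\rangle+O\big(3^{-t/2}jn^{-3/2}\big),
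\]
and
\[
\psi_w\langle\psi,b_i\rangle=\frac{\sqrt{d_w}\,(\sqrt n-\sqrt{n-j})}{\mathrm{vol}}=\Theta(j/n^2).
\]

The assumption $T\le\epsilon D^{3/2}$ gives $Tj\le n^{3/2}$. So $\sum_{t=1}^k\gamma^t(\A^tb_i)_w=O(n^{-1/2})$ for all $k\le K$, $i$ and $w$. Every row of the unprojected $X^{(k)}$ thus has norm $O(c_2)$. For small enough $c_2$, the projection never acts.

At a reader $w$, put $a=\sum_{t=0}^K\gamma^t(\A^tb_i)_w$. By symmetry, $a$ does not depend on $i$, $x$ or the reader. Since $\sum_{t=2}^K\gamma^t\ge T-2$,
\[
a\ge c\,(T-2)\,j/n^2-O(jn^{-3/2}).
\]
For $T\ge CD^{3/4}$ with $C$ large, this gives $a=\Omega(Tj/n^2)$. Now $S(x)=-c_2ax$, so \eqref{eq:sep} holds with
\[
\alpha=2c_2aN^{1/4}=\Omega\big(T/(\epsilon D^{7/4})\big).
\]
Also $\alpha\le2|S(x)|\le2$. In this range $T/D^{7/4}$ dominates $1/D$, which proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:oblivious}}

\emph{The graphs.} Put $N=D^2$ and $d=3D$. Take two cliques, on the nodes $u_i^\pm$ and on the nodes $w_l^\pm$, for $1\le i,l\le D$. For $x\in\{\pm1\}^{D\times D}$, obtain $G_x$ by joining $u_i^\pm$ to $w_l^{\pm x_{il}}$ for all $i,l$. Every node has $d_v=d$, so $\A$ is the random-walk matrix with self-loops. Flipping a bit changes four edges. Since $\delta_4\le32\delta<1/2$, the release $R=\mathcal M(G_x)$ is bit-hiding.

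\medskip
\emph{The layers.} An embedding consists of a \emph{tag} in $\R^D$ and $D$ \emph{memory blocks}, each in $\R^D$. Initially and after every layer, $w_l^\pm$ has tag $\pm e_l/2$ and $u_i^\pm$ has tag $0$. Memory starts at zero. In each layer, every node sets each memory block to $\gamma$ times the aggregated block, with one exception: $u_i^\pm$ sets block $i$ to $\pm\gamma$ times its aggregated tag. Each update is an affine $\gamma$-Lipschitz map, which we follow by $\Pi$.

Both $u_i^+$ and $u_i^-$ write $\gamma x_{i\cdot}/(2d)$ into block $i$, where $x_{i\cdot}$ is row $i$ of $x$. By induction, block $i$ at any node is $x_{i\cdot}/(2d)$ times a number in $[0,1]$. The whole memory has norm at most $\sqrt N/(2d)=1/6$, so the projection never acts.

Let $v=w_1^+$, and let $S(x)$ be its final embedding. Its block $i$ is $a\,x_{i\cdot}/(2d)$, where
\[
a=\E\big[\gamma^{t_i+1}\,\mathbf 1\{t_i\le K-1\}\big]
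\]
and $t_i$ is the first time the walk from $v$ visits the pair $\{u_i^+,u_i^-\}$. The walk enters each pair in its current clique with probability $2/d$, and each pair in the other clique with probability $1/d$. Thus $a$ depends on neither $i$ nor $x$. Put $k=\lfloor\min\{T/2,d\}\rfloor\ge2$. Then $k\le K$ and $\gamma^k\ge1/2$, so
\[
a\ge\tfrac12\big(1-(1-1/d)^{k-1}\big)\ge c\min\{1,T/D\},\qquad
|S(x)-S(x')|=\frac ad\sqrt{h(x,x')} .
\]

\medskip
\emph{The release leaves many candidates.} Let $x$ be uniform. Measure entropy in bits, let $H_2$ be the binary entropy function, and put $\zeta=H_2(1/220)/4$. The chain rule, Fano's inequality and Lemma~\ref{lem:bit} give
\[
H(x\mid R)\ge\sum_{i,l}H(x_{il}\mid R,\text{ the other bits})\ge4\zeta N .
\]
Let $\mu_R$ be the conditional law of $x$ given $R$, and put $q=2^{-\zeta N}$. Call a point $x'$ \emph{light} if $\mu_R(x')\le q^2$. At most $q^{-2}$ points are not light, so
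\[
H(x\mid R)\le1+2\zeta N+N\Pr[x\text{ is light}].
\]
Hence $\Pr[x\text{ is light}]\ge\zeta$ for large $D$.

\medskip
\emph{A random head.} For $\mathcal C\subseteq\{\pm1\}^N$, define the head $f_{\mathcal C}(z)=\min\{1,\operatorname{dist}(z,S(\mathcal C))\}$, with $f_\emptyset=1$. Suppose the decoder has expected error at most $e_*$ for every $G_x$ and every $f_{\mathcal C}$. Choose a constant $\vartheta\in(0,1/2)$ with $H_2(\vartheta)\le\zeta/2$, and put $b=a\sqrt\vartheta/3\le1$. Let $\mathcal E$ be the event $\mathrm{Dec}(R,f_{\mathcal C})<b/2$.

We compare two experiments with the same law of $(x,R)$. In experiment $0$, the set $\mathcal C$ contains each point independently with probability $q$, independently of $(x,R)$. In experiment $1$, we also add $x$ to $\mathcal C$.

A Hamming ball of radius $\vartheta N$ has at most $2^{\zeta N/2}$ points. In experiment $0$, the ball around $x$ therefore meets $\mathcal C$ with probability at most $\sqrt q$. If it does not meet $\mathcal C$, then $f_{\mathcal C}(S(x))\ge b$. In experiment $1$, we always have $f_{\mathcal C}(S(x))=0$. Markov's inequality gives
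\[
\Pr\nolimits_0[\mathcal E]\le2e_*/b+\sqrt q,\qquad\Pr\nolimits_1[\text{not }\mathcal E]\le2e_*/b .
\]

Experiment $1$ has density $\mathbf 1\{x\in\mathcal C\}/q$ with respect to experiment $0$. Averaging over $x$ given $R$ and $\mathcal C$, we get
\[
\Pr\nolimits_1[\mathcal E\text{ and }x\text{ is light}]=\E_0[\mathbf 1_{\mathcal E}\Lambda],\qquad
\Lambda=\frac1q\sum_{x'\in\mathcal C,\ x'\text{ light}}\mu_R(x').
\]
In experiment $0$, given $R$, the variable $\Lambda$ has mean at most $1$ and variance at most $q^{-1}\sum_{x'\text{ light}}\mu_R(x')^2\le q$. So $\E_0[\mathbf 1_{\mathcal E}\Lambda]\le\Pr_0[\mathcal E]+\sqrt q$. Combining these bounds,
\[
\zeta\le\Pr\nolimits_1[x\text{ is light}]\le4e_*/b+2\sqrt q .
\]
For large $D$ we have $2\sqrt q\le\zeta/2$. Therefore $e_*\ge\zeta b/8\ge c\min\{1,T/D\}$. \qed

\end{document}
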